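\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\C{\mathcal C}
\def\la{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{ADMM with Randomized Variable Metric Proximal Terms Attains the Best Diagonal Error Bound up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the choice of the proximal and penalty matrices in the linearized alternating direction method of multipliers (ADMM). We minimize $f(b-By)+g(y)$, where $f$ and $g$ are block separable convex functions and $f$ is Lipschitz continuous. With fixed diagonal matrices, the standard error bound after $K$ iterations has order $1/K$. The matrices that minimize its constant depend on the unknown solution, and a choice made from $B$ alone can lose the square root of the dimension. We construct a randomized variable metric ADMM that, with high probability, attains the best constant up to a polylogarithmic factor. It needs only proximal mappings, rough column norms of $B$, and polylogarithmically many products with $B$ and $B^\top$ per iteration. We also prove that randomization is necessary in this model: a deterministic method can need $\Omega(N^{1/4})$ products in dimension $N$ when the best constant and the accuracy are both of order one. As an application, a consistent linear system is solved with a number of products that is nearly linear in its condition number under the optimal column scaling.
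\end{abstract}

\textbf{Keywords:} alternating direction method of multipliers, variable metric proximal term, diagonal preconditioning, randomized update, convex optimization

\section{Introduction}
The problem treated in this paper is
\begin{equation}\label{cp}
\min\Big\{f(x)+g(y)\ \Big|\ x+By=b\Big\},\qquad f(x)=\sum_{j=1}^q f_j(x_j),\quad g(y)=\sum_{i=1}^p g_i(y_i).
\end{equation}
Here $x\in\R^m$ and $y\in\R^n$ are divided into blocks, which may be single coordinates, and $N=m+n$. Each $g_i$ is closed, proper and convex. Each $f_j$ is convex with a known Lipschitz constant, which we make equal to one by scaling the rows. Eliminating $x$ gives the objective $F(y)=f(b-By)+g(y)$, with optimal value $F^*$. Robust regression, support vector machines and total variation denoising have this form. A general constraint $Ax+By=b$ is included through an exact penalty (Remark \ref{rem:general}).

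We call $W=\diag(w_iI)$ and $P=\diag(\beta_jI)$ \emph{diagonal} when they are positive multiples of the identity on each block. With the augmented Lagrangian
\[
\mathcal L_P(x,y,\nu)=f(x)+g(y)-\langle\nu,x+By-b\rangle+\tfrac12\|x+By-b\|_P^2,
\]
the proximal ADMM reads
\begin{equation}\label{padmm}
\left\{\begin{aligned}
x^{k}&=\arg\min_x\ \mathcal L_P(x,y^k,\nu^k),\\
y^{k+1}&=\arg\min_y\ \mathcal L_P(x^k,y,\nu^k)+\tfrac12\|y-y^k\|_T^2,\\
\nu^{k+1}&=\nu^k-P(x^k+By^{k+1}-b).
\end{aligned}\right.
\end{equation}
The choice $T=W-B^\top PB$ splits both subproblems into proximal mappings of single blocks. We call a diagonal pair $(W,P)$ \emph{admissible} if $W\succeq B^\top PB$. For such a pair the method is the preconditioned primal-dual method of \cite{PC11}, and the average $\bar y^K$ of its first $K$ iterates satisfies \cite{CP16}
\begin{equation}\label{standard}
F(\bar y^K)-F^*\le\frac1K\Big(\|y^*-y^0\|_W^2+\sum_j\beta_j^{-1}\Big).
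\end{equation}
The best bound of this kind is $2\C(y^*-y^0)/K$, where
\begin{equation}\label{defC}
\C(y)=\inf\Big\{\tfrac12\Big(\|y\|_W^2+\sum_j\beta_j^{-1}\Big)\ \Big|\ (W,P)\text{ admissible}\Big\}.
\end{equation}

The minimizing pair depends on the solution. For example, let $B=(1,\dots,1)$. Admissibility then means $\beta\sum_i1/w_i\le1$, so $\C$ equals $1$ at every coordinate vector. But for each fixed pair, the expression in \eqref{defC} is at least $\sqrt n$ at some coordinate vector. By comparison, allowing an indefinite proximal term with $W\succeq\tau B^\top PB$, $\tau>3/4$, as in \cite{HMY20}, changes \eqref{defC} only by the factor $\sqrt\tau$.

It is therefore natural to vary the metric during the run. He et al.\ \cite{HLHY02} proved convergence under summable variations. Gu and Yamashita \cite{GY19a,GY19b} generated $T_k$ by the BFGS update, allowed it to be indefinite, and singled out the selection of the proximal terms as an important question. The estimates of \cite{GY19b} contain the product of all relative changes of the metric, so they do not show a benefit from changing it.

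Several other lines of work address this selection. Offline rules choose a metric from the problem data \cite{PC11,GB17,JLMSST23}. For smooth strongly convex minimization, multidimensional backtracking comes within a factor $O(\sqrt n)$ of the best diagonal preconditioner \cite{KPSH23}, and online scaling matches it asymptotically \cite{GCYU25}. Online scaling has been extended to splitting methods through envelope functions \cite{ZGU26}. Adaptive scalar steps for linearized ADMM and learned metrics with convergence guarantees appear in \cite{JSYR26,SO26}. Methods of AdaGrad type adapt a diagonal metric to a given box that contains the solution \cite{DHS11,ENV21}. To our knowledge, no earlier method has a guarantee within a polylogarithmic factor of \eqref{defC}.

We study the following scheme, started from $y^0$ and $\la^0=0$:
\begin{equation}\label{scheme}
\left\{\begin{aligned}
y^k&=\arg\min_y\ g(y)-\langle\la^{k-1},By\rangle+\tfrac12\|y-z^k\|_{W_k}^2,\\
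x^k&=\arg\min_x\ f(x)-\langle\la^{k-1},x\rangle+\tfrac12\|x+B(2y^k-y^{k-1})-b\|_{P_k}^2,\\
\la^k&=\la^{k-1}-P_k\big(x^k+B(2y^k-y^{k-1})-b\big).
\end{aligned}\right.
\end{equation}
For constant matrices and $z^k=y^{k-1}$, this is \eqref{padmm} with $\nu^k=\la^{k-1}-PB(y^k-y^{k-1})$. We let $W_k$ and $P_k$ vary, and return the center $z_i^k$ of a block to $y_i^0$ whenever its weight changes. The results are as follows.
\begin{itemize}
\item A randomized construction of $W_k$ and $P_k$ finds an $\varepsilon$-optimal point, with probability $1-\delta$, after
\[
O\big(\ell^{11/2}(1+\C/\varepsilon)\big),\qquad \C=\C(y^*-y^0),\quad \ell=\log\big(N(2+\C/\varepsilon)/\delta\big),
\]
products with $B$ and $B^\top$ and proximal evaluations. It uses rough column norms of $B$ and no information about $y^*$ or $\C$ (Theorem \ref{main} and Corollary \ref{cor:eps}).
\item The same run adapts to every norm of $y^*-y^0$ that is monotone in the sizes of the blocks, including all weighted $\ell_r$ norms for scalar blocks (Proposition \ref{prop:norms}). It also gives nearly the bounds of the best diagonal scaling for consistent linear systems and for regularized least squares (Corollaries \ref{cor:lin} and \ref{cor:lasso}).
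\item No deterministic method with the same access to $B$ has such a guarantee (Theorem \ref{lower}). This covers deterministic secant rules such as BFGS, even with full matrices.
\end{itemize}
The comparison throughout is with the bound \eqref{standard}, not with the observed error of a particular run. Our absolute constants are large, and we work in exact arithmetic.

Some ingredients come from other areas. Doubling a budget and restarting is a device of parameter-free online learning \cite{SM12}, and accumulating squares in a diagonal metric is the idea of AdaGrad \cite{DHS11}. Trace potentials, random sketches and inequalities of Lieb--Thirring type are used in solvers for packing semidefinite programs \cite{ALO16,JLT20}. The lower bound uses a resisting oracle in the sense of \cite{Nem92}.

Section \ref{sec:conv} gives a condition on the matrices and an error estimate for \eqref{scheme}. Section \ref{sec:constr} constructs the matrices, verifies the condition and proves the main theorem. Section \ref{sec:cons} contains the consequences and the lower bound, and Section \ref{sec:concl} concludes.

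\section{An error estimate for the variable metric ADMM with block restarts}\label{sec:conv}
After a translation we take $y^0=0$. The columns of $B$ that belong to $y_i$ form the matrix $B_i$. Unmarked norms are Euclidean or spectral.

\subsection{Optimality conditions for problem (\ref{cp})}
\begin{assumption}\label{ass}
The function $F$ has a minimizer $y^*$. Every $B_i$ is nonzero, and numbers $c_i$ with $\|B_i\|\le c_i\le N\|B_i\|$ are given.
\end{assumption}
The Frobenius norms of the $B_i$ are a valid choice. A block with $B_i=0$ can be minimized separately.

Since each $f_j$ is $1$-Lipschitz, the domain of the conjugate $f^*$ lies in
\[
\Lambda=\{\la\mid\|\la_j\|\le1\text{ for all }j\}.
\]
Since $f$ is finite, there is $\la^*\in\partial f(b-By^*)\subset\Lambda$ with $B^\top\la^*\in\partial g(y^*)$. The subproblems in \eqref{scheme} give
\begin{equation}\label{opt}
B^\top\la^{k-1}+W_k(z^k-y^k)\in\partial g(y^k),\qquad x^k\in\partial f^*(\la^k).
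\end{equation}
In particular, every $\la^k$ belongs to $\Lambda$.

\subsection{Notation and conditions on $\{W_k\}$ and $\{P_k\}$}
Write $W_k=\diag(w_i^kI)$ and $P_k^{-1}=\diag(h_j^kI)$, and fix the number $K$ of iterations.
\begin{condition}\label{cond}
The following hold for iterations $1,\dots,K$.
\begin{itemize}
\item[(a)] $z^1=0$. For $k>1$ and each $i$, either $z_i^k=0$, or $z_i^k=y_i^{k-1}$ and $w_i^k=w_i^{k-1}$.
\item[(b)] Each $h_j^k$ is nondecreasing in $k$.
\item[(c)] $B^\top P_kB\preceq\frac14W_k$.
\end{itemize}
\end{condition}
We call the first case in (a) a \emph{restart} of block $i$. The condition does not limit the variation of $W_k$. With $z^{K+1}=0$, define
\[
s^k=y^k-z^k,\qquad v^k=y^k-z^{k+1},\qquad R_i=\sum_{k=1}^Kw_i^k\big(\|s_i^k\|^2+\|v_i^k\|^2\big),\qquad R=\sum_iR_i.
\]
Thus $v_i^k=y_i^k$ just before a restart and at $k=K$, and $v_i^k=0$ otherwise. Also $v^0=0$ and $y^k-y^{k-1}=s^k-v^{k-1}$.

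\subsection{Technical lemmas}
The first lemma compares a computable quantity with all admissible pairs at once.
\begin{lemma}\label{lem:C}
Suppose that finitely many vectors $\mu^s\in\R^m$ satisfy $\sum_s\|\mu_j^s\|^2\le a^2$ for every $j$, where $a\ge0$. Then
\[
\sum_i\|y_i\|\Big(\sum_s\|B_i^\top\mu^s\|^2\Big)^{1/2}\le a\,\C(y).
\]
In particular, $\|B_i\|\,\|y_i\|\le\C(y)$ for every $i$, and $\langle\la,By\rangle\le\C(y)$ for every $\la\in\Lambda$.
\end{lemma}
\begin{proof}
An admissible pair satisfies $BW^{-1}B^\top\preceq P^{-1}$. By the Cauchy--Schwarz inequality, the left side is at most
\[
\|y\|_W\Big(\sum_s\|B^\top\mu^s\|_{W^{-1}}^2\Big)^{1/2}\le a\|y\|_W\Big(\sum_j\beta_j^{-1}\Big)^{1/2}\le\frac a2\Big(\|y\|_W^2+\sum_j\beta_j^{-1}\Big).
\]
Take the infimum over the pairs. The last two claims use a single vector $\mu$.
\end{proof}

For a given iteration $k$, define the trial point
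\[
Y_i(w,z)=\arg\min_u\ g_i(u)-\langle B_i^\top\la^{k-1},u\rangle+\tfrac w2\|u-z\|^2 .
\]
We call $w\|Y_i(w,z)\|^2$ the \emph{energy} of the trial $(w,z)$.
\begin{lemma}\label{lem:prox}
\begin{itemize}
\item[(i)] $\|Y_i(w,z)-Y_i(w,0)\|\le\|z\|$.
\item[(ii)] $\|Y_i(w,z)-y_i^*\|\le\|z-y_i^*\|+2\sqrt N\,c_i/w$.
\item[(iii)] The energies of $(w,0)$ and $(2w,0)$ differ by a factor of at most two.
\end{itemize}
\end{lemma}
\begin{proof}
The proximal mapping of $g_i/w$ is nonexpansive. It sends $z+B_i^\top\la^{k-1}/w$ to $Y_i(w,z)$ and $y_i^*+B_i^\top\la^*/w$ to $y_i^*$. Since $\|\la^{k-1}-\la^*\|\le2\sqrt N$, this proves (i) and (ii).

For (iii), let $u=Y_i(w,0)$ and $u'=Y_i(2w,0)$. Monotonicity of $\partial g_i$ gives $\langle2u'-u,u-u'\rangle\ge0$, so $(\|u\|-\|u'\|)(\|u\|-2\|u'\|)\le0$. Hence $\|u'\|\le\|u\|\le2\|u'\|$, which is the claim.
\end{proof}

\subsection{The error estimate}
\begin{proposition}\label{prop:basic}
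Under Assumption \ref{ass} and Condition \ref{cond}, the point $\bar y^K=\frac1K\sum_{k=1}^Ky^k$ satisfies
\begin{equation}\label{basic}
K\big(F(\bar y^K)-F^*\big)+\frac R4\le\sum_{k=1}^K\langle W_kv^k,y^*\rangle+2\sum_jh_j^K+\C(y^*).
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal S(y,\la)=g(y)+\langle\la,b-By\rangle-f^*(\la)$, and fix $\la\in\partial f(b-B\bar y^K)$. Then $\mathcal S(\bar y^K,\la)=F(\bar y^K)$ and $\mathcal S(y^*,\la^k)\le F^*$. Put
\[
\Delta y^k=y^k-y^{k-1},\qquad\Delta\la^k=\la^k-\la^{k-1},\qquad\phi_k=\langle\la^k-\la,B(y^k-y^*)\rangle .
\]
Add the two subgradient inequalities from \eqref{opt} and substitute $x^k=b-By^k-B\Delta y^k-P_k^{-1}\Delta\la^k$. This gives
\begin{align*}
\mathcal S(y^k,\la)-\mathcal S(y^*,\la^k)\le{}&\langle W_k(z^k-y^k),y^k-y^*\rangle-\langle P_k^{-1}\Delta\la^k,\la^k-\la\rangle\\
&+\phi_{k-1}-\phi_k-\langle\Delta\la^k,B\Delta y^k\rangle .
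\end{align*}
By convexity, the sum of the left sides is at least $K(F(\bar y^K)-F^*)$. We sum the right side in three parts.

By (a), $W_ky^k=W_kv^k+W_{k+1}z^{k+1}$ and $\|y^k\|_{W_k}^2=\|v^k\|_{W_k}^2+\|z^{k+1}\|_{W_{k+1}}^2$, where the last terms are zero for $k=K$. Therefore
\[
\sum_k\langle W_k(z^k-y^k),y^k-y^*\rangle=\sum_k\langle W_kv^k,y^*\rangle-\frac R2 .
\]

Next, use the three-point identity, (b), and $\|\la_j^k-\la_j\|\le2$ to obtain
\[
-\sum_k\langle P_k^{-1}\Delta\la^k,\la^k-\la\rangle\le2\sum_jh_j^K-\frac12\|\la^K-\la\|_{P_K^{-1}}^2-\frac12\sum_k\|\Delta\la^k\|_{P_k^{-1}}^2 .
\]

Finally, (b) and (c) give $B^\top P_kB\preceq\frac14W_{k-1}$ for $k>1$. Since $\Delta y^k=s^k-v^{k-1}$,
\[
-\langle\Delta\la^k,B\Delta y^k\rangle\le\frac12\|\Delta\la^k\|_{P_k^{-1}}^2+\frac14\|s^k\|_{W_k}^2+\frac14\|v^{k-1}\|_{W_{k-1}}^2 .
\]
By Lemma \ref{lem:C} and (c),
\[
\phi_0-\phi_K=\langle\la^K,By^*\rangle-\langle\la^K-\la,By^K\rangle\le\C(y^*)+\frac12\|\la^K-\la\|_{P_K^{-1}}^2+\frac18\|v^K\|_{W_K}^2 .
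\]
Adding these estimates proves \eqref{basic}.
\end{proof}

\section{ADMM with randomized diagonal updates}\label{sec:constr}
The first term on the right of \eqref{basic} is linear in $y^*$. To bound it, we need few restarts per block and control of $w_i^k\|y_i^k\|$. We do not need $W_k$ to approach the best matrix.

We give block $i$ a weight $d_i$ and a budget $e_i$ for its energy, so that $w_i^k\|y_i^k\|$ is at most of order $\sqrt{e_id_i}$. When the budget is exceeded, we double $e_i$ and halve $d_i$, which preserves their product. Random probes then restore Condition \ref{cond}(c). They increase $e_id_i$ only by amounts that Lemma \ref{lem:C} controls.

\subsection{Construction of $W_k$ and $P_k$}
The inputs are $K$, a probability $\delta\in(0,1)$ and a scale $\Theta>0$. Set
\[
L=\lceil50+10\log_2(NK/\delta)\rceil,\qquad\eta=128L,\qquad\sigma=256L,\qquad
\underline d_i=\frac{c_i^2}{N^3\Theta},\qquad\overline d_i=\frac{\sigma^2N^2c_i^2}{\Theta}.
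\]
Since $L^2\le2^{L/2}$ and $2^{L/2}\ge2^{25}(NK)^5$, we have
\begin{equation}\label{range}
80\,\sigma^2K^2N^5\le2^L .
\end{equation}
The state consists of positive numbers $e_i,d_i,h_j$. Let $\hat d_i$ be the least number of the form $2^r\underline d_i$, $r=0,1,\dots$, with $\hat d_i\ge d_i$. Define
\[
D=\diag(d_iI),\qquad H=\diag(h_jI),\qquad G=\sigma H^{-1/2}BD^{-1/2}.
\]
For a set $I$ of blocks, $\zeta_I$ denotes the restriction of $\zeta$ to $I$.

\begin{framed}
\noindent\textbf{Probe.}
\begin{enumerate}
\item Draw a standard Gaussian vector $\gamma\in\R^m$ and set $\zeta=(GG^\top)^L\gamma$.
\item Let $I(t)=\{j\mid t\|\zeta_j\|^2\ge h_j\}$, and let $\bar t$ be the least $t$ with $\|\zeta_{I(t)}\|^2\ge\|\zeta\|^2/16$. Obtain $\tilde\zeta$ from $\zeta$ by setting to zero the blocks with $\bar t\|\zeta_j\|^2>h_j$.
\item Set $\xi_i=(G^\top\tilde\zeta)_i$ if $d_i\le\overline d_i$, and $\xi_i=0$ otherwise. Let $t$ be the largest number in $[0,\bar t]$ such that
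\begin{equation}\label{choose}
\sum_i\min\{t\|\xi_i\|^2,e_i\}\ge\eta\,t\|\zeta\|^2 .
\end{equation}
\item Multiply $d_i$ by $1+\min\{1,t\|\xi_i\|^2/e_i\}$ and $h_j$ by $1+\min\{1,t\|\zeta_j\|^2/h_j\}$.
\end{enumerate}
\end{framed}
Almost surely $\zeta\ne0$, and both thresholds are found by sorting. A \emph{repair} consists of $2^{17}L$ consecutive probes. A trial of block $i$ \emph{passes} if its energy is at most the current $e_i$.

\begin{framed}
\noindent\textbf{Algorithm 1.} Set $e_i=h_j=\Theta/N$ and $d_i=\underline d_i$, and perform $L$ repairs. For $k=1,\dots,K$:
\begin{enumerate}
\item For each $i$ set $w_i=\hat d_i$. Set $z_i=y_i^{k-1}$ if $k>1$ and $w_i=w_i^{k-1}$, and $z_i=0$ otherwise. Let $U$ be the set of blocks whose trial $(w_i,z_i)$ fails.
\item While $U\neq\emptyset$:
\begin{enumerate}
\item For $i\in U$, set $z_i=0$, double $e_i$, and replace $d_i$ by $\max\{d_i/2,\underline d_i\}$. Abort if some $e_i$ exceeds $2^L\Theta/N$.
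\item Perform one repair.
\item For $i\in U$, move $w_i$ by factors of two from its present value to $\hat d_i$. Test $(w_i,0)$ at every value, including both ends. At the first passing trial, stop moving $w_i$ and remove $i$ from $U$.
\end{enumerate}
\item Set $W_k=\diag(w_iI)$, $z^k=z$ and $P_k=H^{-1}$, and carry out \eqref{scheme}.
\end{enumerate}
Return $\bar y^K$.
\end{framed}

The loop in Step 2 completes at most $L$ rounds, since a block that stays in $U$ doubles its budget in every round. At all times,
\begin{equation}\label{drange}
\underline d_i\le d_i\le\hat d_i\le2d_i\le4\overline d_i\le2^L\underline d_i .
\end{equation}
An iteration therefore uses $O(L^3)$ products with $B$ and $B^\top$, $O(L^2)$ proximal evaluations of each $g_i$, one of each $f_j$, and $O(NL^3)$ other operations. The initialization obeys the same bounds.

\subsection{Verification of Condition \ref{cond}}
Parts (a) and (b) hold by construction. For (c) we use the Lieb--Thirring inequality \cite{LT76}:
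\[
\tr(XYX)^r\le\tr(X^rY^rX^r)\qquad\text{for }X,Y\succeq0,\ r\ge1 .
\]

\begin{lemma}\label{lem:probe}
Let $\Xi=\tr(GG^\top)^{2L}$. A probe increases neither $\Xi$ nor $\|G\|$. If $\|G\|^2\ge32\eta$ before the probe, then the new value satisfies $\E\,\Xi^+\le(1-2^{-15})\Xi$.
\end{lemma}
\begin{proof}
Let $\rho_j$ and $\tau_i$ be the traces of the diagonal blocks of $(GG^\top)^{2L}$ and $(G^\top G)^{2L}$. Each family sums to $\Xi$. The probe doubles $h_j$ for $j\in I=I(t)$, and doubles $d_i$ for $i\in J=\{i\mid t\|\xi_i\|^2\ge e_i\}$.

The new matrix is $X_1GX_2$ with diagonal contractions $X_1,X_2$. Its singular values are at most those of $X_1G$ and at most those of $GX_2$. Applying the Lieb--Thirring inequality to each of these gives
\begin{equation}\label{drop}
\Xi^+\le\Xi-\tfrac12Z,\qquad Z=\max\Big\{\sum_{j\in I}\rho_j,\ \sum_{i\in J}\tau_i\Big\}.
\end{equation}

Now let $\|G\|^2\ge32\eta$ and $\chi=G^\top\zeta/\|G\|$. We claim that
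\begin{equation}\label{mass}
16\|\zeta_I\|^2+\|\chi_J\|^2\ge\|\chi\|^2-\tfrac14\|\zeta\|^2 .
\end{equation}
If $t=\bar t$, this follows from $16\|\zeta_I\|^2\ge\|\zeta\|^2\ge\|\chi\|^2$. If $t<\bar t$, then \eqref{choose} fails just above $t$, so $\|\xi_{J^c}\|^2\le\eta\|\zeta\|^2$. A column block of $G$ with $d_i>\overline d_i$ has squared norm at most $1/N$, because $h_j\ge\Theta/N$. Hence $\|(G^\top\tilde\zeta)_{J^c}\|^2\le(\eta+1)\|\zeta\|^2$. Minimality of $\bar t$ gives $\|\zeta-\tilde\zeta\|\le\|\zeta\|/4$. Therefore
\[
\|\chi_{J^c}\|\le\Big(\frac{\sqrt{\eta+1}}{\|G\|}+\frac14\Big)\|\zeta\|\le\frac12\|\zeta\|,
\]
which proves \eqref{mass}.

We have $\E\|\zeta\|^2=\Xi$ and $\E\|\chi\|^2=\tr(GG^\top)^{2L+1}/\|G\|^2$. By H\"older's inequality and $m\le2^L$,
\[
\Xi\le m^{1/(2L+1)}\big(\tr(GG^\top)^{2L+1}\big)^{2L/(2L+1)}\le2\,\E\|\chi\|^2 .
\]
So the right side of \eqref{mass} has mean at least $\Xi/4$.

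A centered Gaussian vector $u$ satisfies $\E\|u\|^4\le3(\E\|u\|^2)^2$. Since $\E\|\zeta_j\|^2=\rho_j$, two uses of the Cauchy--Schwarz inequality give
\[
\E\|\zeta_I\|^2\le\sqrt3\sum_j\rho_j\Pr(j\in I)^{1/2}\le(3\,\Xi\,\E Z)^{1/2}.
\]
The same bound holds for $\E\|\chi_J\|^2$, because $(G^\top G)^{2L+1}\preceq\|G\|^2(G^\top G)^{2L}$ implies $\E\|\chi_i\|^2\le\tau_i$. Thus $17(3\,\Xi\,\E Z)^{1/2}\ge\Xi/4$, and $\E Z\ge2^{-14}\Xi$. Now apply \eqref{drop}.
\end{proof}

\begin{lemma}\label{lem:adm}
With probability at least $1-\delta$, Condition \ref{cond}(c) holds in every completed iteration.
\end{lemma}
\begin{proof}
Suppose that $\|G\|^2\le2^r\cdot32\eta$ for an integer $r\ge1$, and perform $r$ repairs. By Lemma \ref{lem:probe}, each probe multiplies the mean of $\Xi\cdot\mathbf 1\{\|G\|^2>32\eta\}$ by at most $1-2^{-15}$. By Markov's inequality, the probability that $\|G\|^2>32\eta$ afterwards is at most
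\[
m\,2^{2Lr}e^{-4Lr}\le2^{-2L}.
\]
Initially $\|G\|^2\le\sigma^2N^5\le2^L$, so we may take $r=L$. Step 2(a) at most doubles $\|G\|^2$, so $r=1$ suffices after an earlier success. Hence, except with probability $(KL+1)2^{-2L}\le\delta$, we have $\|G\|^2\le32\eta$ after the initialization and after every later repair.

In iteration $k$, let $D^{(0)}$ be the matrix $D$ at Step 1, and let $D^{(1)},D^{(2)},\dots$ be its values after the at most $L$ repairs. Each $w_i^k$ is at least the smallest of the corresponding weights, so $W_k^{-1}\preceq\sum_l(D^{(l)})^{-1}$. Since $H$ never decreases,
\[
\big\|P_k^{1/2}BW_k^{-1}B^\top P_k^{1/2}\big\|\le(L+1)\frac{32\eta}{\sigma^2}\le\frac14 .\qedhere
\]
\end{proof}

\subsection{Complexity of the method}
The next three lemmas do not depend on the success of the repairs. In them we assume $\Theta\ge\C(y^*)$.

\begin{lemma}\label{lem:restart}
Algorithm 1 does not abort. For each $i$, at most $5L$ of the vectors $v_i^k$ are nonzero.
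\end{lemma}
\begin{proof}
The weight of a block is constant between restarts. Applying Lemma \ref{lem:prox}(ii) repeatedly from the last restart, we see that every trial satisfies $\|Y_i(w,z)\|\le2\|y_i^*\|+2K\sqrt Nc_i/w$. Lemma \ref{lem:C} gives $c_i\|y_i^*\|\le N\Theta$. Since $\underline d_i\le w\le4\overline d_i$, the energy is at most
\[
8w\|y_i^*\|^2+8K^2Nc_i^2/w\le(32\sigma^2+8K^2)N^4\Theta\le40\sigma^2K^2N^4\Theta .
\]
A budget is doubled only when it is below the energy of some trial. By \eqref{range} it never exceeds $2^L\Theta/N$. So there is no abort, and $e_i$ is doubled at most $L$ times.

The integer $\log_2(\hat d_i/\underline d_i)$ lies in $[0,L]$. It decreases only when $e_i$ is doubled, and then by at most one. Hence it increases at most $2L$ times. A restart at $k>1$ requires a doubling of $e_i$ in iteration $k$ or $k-1$, or an increase of $\hat d_i$ in iteration $k-1$. There are thus at most $4L$ such restarts, and $v_i^K$ adds one more vector.
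\end{proof}

Let $e_i^K$ be the final budgets, and put $\mathcal E=\sum_ie_i^K$.
\begin{lemma}\label{lem:budget}
$\mathcal E\le\Theta+4R$.
\end{lemma}
\begin{proof}
The budgets that are never doubled sum to at most $\Theta$. For any other block write $e=e_i^K$, and let its last doubling occur in iteration $k$. That doubling followed a trial $(w,z)$ of energy greater than $e/2$. The block passed in the subsequent Step 2(c), and $s_i^k=y_i^k$.

If $w_i$ moved in that step, then the preceding trial had energy greater than $e$. Lemma \ref{lem:prox}(iii) gives $w_i^k\|s_i^k\|^2>e/2$.

Otherwise $w_i^k=w$, and Lemma \ref{lem:prox}(i) gives $e/2<2w\|s_i^k\|^2+2w\|z\|^2$. Here either $z=0$, or $z=y_i^{k-1}=v_i^{k-1}$ and $w=w_i^{k-1}$. In all cases $e\le4R_i$.
\end{proof}

\begin{lemma}\label{lem:force}
We have $\sum_jh_j^K\le\Theta+\mathcal E/64$. Moreover, there are numbers $\omega_i$ such that $w_i^k\|y_i^k\|\le2\omega_i$ for all $k$, and
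\[
\sum_i\omega_i\|y_i^*\|\le\sqrt{\C(y^*)\,\mathcal E}+\sigma\sqrt{2L}\,\C(y^*).
\]
\end{lemma}
\begin{proof}
Number all probes by $s$. Let probe $s$ multiply $d_i$ by $1+\alpha_i^s$. By \eqref{drange} and the bound of $L$ halvings, $\prod_s(1+\alpha_i^s)\le2^{2L}$. Since $\alpha\le\log_2(1+\alpha)$ on $[0,1]$, we get $\sum_s\alpha_i^s\le2L$.

By \eqref{choose}, probe $s$ increases $\sum_jh_j$ by at most $t\|\zeta\|^2\le\eta^{-1}\sum_ie_i^K\alpha_i^s$. The total increase is at most $2L\mathcal E/\eta=\mathcal E/64$, which proves the first claim. As $\mathcal E\le2^L\Theta$, it also shows that $h_j^K\le2^{2L}\Theta/N$.

For probe $s$ put $\mu^s=\sqrt t\,H^{-1/2}\tilde\zeta$, using the state before the update. Because $t\le\bar t$,
\[
\|\mu_j^s\|^2\le\min\{1,t\|\zeta_j\|^2/h_j\}\le\log_2(h_j^+/h_j),
\]
where $h_j^+$ is the updated value. Hence $\sum_s\|\mu_j^s\|^2\le2L$ for every $j$.

The probe increases $e_id_i$ by at most $d_it\|\xi_i\|^2\le\sigma^2\|B_i^\top\mu^s\|^2$. Step 2(a) either preserves $e_id_i$ or makes it equal to $e_i\underline d_i$. So at all times
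\[
e_id_i\le\omega_i^2:=e_i^K\underline d_i+\sigma^2\sum_s\|B_i^\top\mu^s\|^2 .
\]
When a trial passes, $w_i\le4d_i$, since $d_i$ is halved at most once in a round and $\hat d_i\le2d_i$. Thus $(w_i^k\|y_i^k\|)^2\le w_i^ke_i\le4\omega_i^2$, with $e_i$ taken at that moment.

Finally, $c_i\|y_i^*\|\le N\C(y^*)$ gives $\sum_i\underline d_i\|y_i^*\|^2\le\C(y^*)^2/\Theta\le\C(y^*)$. Bound $\omega_i$ by the sum of the square roots of its two terms. Apply the Cauchy--Schwarz inequality to the first and Lemma \ref{lem:C} to the second.
\end{proof}

\begin{theorem}\label{main}
Consider problem \eqref{cp} under Assumption \ref{ass}. Let $y^*$ be any minimizer of $F$, let $\C=\C(y^*-y^0)$, and suppose that $\Theta\ge\C$. Then Algorithm 1 does not abort, and with probability at least $1-\delta$,
\[
F(\bar y^K)-F^*\le\frac{4000\,L^{5/2}\,\C+3\Theta}{K}.
\]
\end{theorem}
\begin{proof}
On the event of Lemma \ref{lem:adm}, estimate \eqref{basic} holds. Lemmas \ref{lem:restart} and \ref{lem:force} give
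\[
\sum_k\langle W_kv^k,y^*\rangle\le10L\sum_i\omega_i\|y_i^*\|\le\frac{\mathcal E}{32}+800L^2\C+2560\sqrt2\,L^{5/2}\C,
\]
and $2\sum_jh_j^K\le2\Theta+\mathcal E/32$. By Lemma \ref{lem:budget}, $\mathcal E/16\le\Theta/16+R/4$, so the terms $R/4$ cancel in \eqref{basic}. Since $L\ge50$, the remaining coefficient of $\C$ is at most $4000L^{5/2}$.
\end{proof}

The scale $\Theta$ need not be known.
\begin{corollary}\label{cor:eps}
Under Assumption \ref{ass}, fix $\varepsilon>0$. Run Algorithm 1 from $y^0$ with $K=1,2,4,\dots$ and $\Theta=\varepsilon K/6$, and keep the output with the least value of $F$. Let $\C=\C(y^*-y^0)$ and $\ell=\log(N(2+\C/\varepsilon)/\delta)$. With probability at least $1-\delta$, the kept point is $\varepsilon$-optimal after $O(\ell^{5/2}(1+\C/\varepsilon))$ iterations in total. These use $O(\ell^{11/2}(1+\C/\varepsilon))$ products, and at most that order of proximal evaluations of each block.
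\end{corollary}
\begin{proof}
Consider the first $K$ with $K\ge8000L^{5/2}\C/\varepsilon$. For it, $L=O(\ell)$ and $K=O(\ell^{5/2}(1+\C/\varepsilon))$. Also $\Theta\ge\C$, so Theorem \ref{main} bounds the error by $\varepsilon$. The earlier runs, aborted or not, have fewer than $K$ iterations together.
\end{proof}

\section{Consequences and a lower bound for deterministic updates}\label{sec:cons}
Below, $\widetilde O(a)$ means $O(a)$ times a fixed power of $\log(N(2+a)/\delta)$. The numbers $c_i$ of Assumption \ref{ass} are taken as given. When $x$ is a single block, minimizing over the scalar penalty in \eqref{defC} gives
\begin{equation}\label{oneblock}
\C(y)=\inf\{\|y\|_W\mid W\text{ diagonal},\ W\succeq B^\top B\}.
\end{equation}

\subsection{Consequences of the main theorem}
\begin{remark}\label{rem:general}
A two-block problem with constraint $Ax+By=b$ and closed proper convex objectives takes the form $\min\{g(y)\mid By=b\}$ after the variables are stacked. Suppose that it has a KKT pair $(y^*,\la^*)$, and that the rows are scaled so that $\|\la_j^*\|\le1/2$. Take $f_j=\|\cdot\|$. Then $g(y)-g(y^*)\ge-\frac12f(b-By)$. Hence $y^*$ minimizes $F$, and $F(y)-F^*\le\varepsilon$ implies
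\[
|g(y)-g(y^*)|\le\varepsilon,\qquad\sum_j\|(By-b)_j\|\le2\varepsilon .
\]
\end{remark}

The constant $\C$ can be described without metrics. The proof is a random rounding argument in the style of \cite{NRT99}.
\begin{proposition}\label{prop:norms}
Let $\mathcal N(y)=\max\{\sum_j\|(Bu)_j\|\mid\|u_i\|\le\|y_i\|\text{ for all }i\}$. Then
\[
\mathcal N(y)\le\C(y)\le4\ln(2N)\,\mathcal N(y).
\]
Consequently, let $\|\cdot\|_X$ be any norm that is a nondecreasing function of the block norms, and let $\|B\|_X=\max_{\|u\|_X\le1}\sum_j\|(Bu)_j\|$. The method of Corollary \ref{cor:eps}, which does not depend on $X$, needs $\widetilde O(1+\|B\|_X\|y^*-y^0\|_X/\varepsilon)$ products.
\end{proposition}
\begin{proof}
The function $\C$ is nondecreasing in the block norms, so the first inequality follows from Lemma \ref{lem:C}. Since $\mathcal N$ is continuous, we may assume for the second that all $y_i\ne0$. Put
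\[
\tilde B=B\diag(\|y_i\|I),\qquad Q=\begin{pmatrix}0&\tilde B^\top\\\tilde B&0\end{pmatrix},
\]
and let $l$ range over all $p+q$ blocks. By the Schur complement and semidefinite duality,
\[
2\C(y)=\inf\Big\{\sum_la_l\ \Big|\ \diag(a_lI)\succeq Q\Big\}=\max\{\tr(QV)\mid V\succeq0,\ \tr V_{ll}=1\text{ for all }l\}.
\]
Let $u$ be a centered Gaussian vector whose covariance is an optimal $V$. Then
\[
2\C(y)=\E\,u^\top Qu\le2\mathcal N(y)\,\E\max_l\|u_l\|^2 .
\]
Since $\tr V_{ll}=1$, we have $\E\exp(\|u_l\|^2/4)\le\sqrt2$. Jensen's inequality gives $\E\max_l\|u_l\|^2\le4\ln(2N)$. The last claim follows from $\mathcal N(y)\le\|B\|_X\|y\|_X$.
\end{proof}

Let $\operatorname{cond}$ denote the ratio of the largest to the smallest nonzero singular value.
\begin{corollary}\label{cor:lin}
Suppose that $By=b$ is consistent and that $\operatorname{cond}(BS)\le\kappa$ for some positive diagonal matrix $S$. Neither $S$ nor $\kappa$ need be known. For $\varepsilon\in(0,1)$, a point with $\|By-b\|\le\varepsilon\|b\|$ is found, with probability $1-\delta$, after $\widetilde O(\kappa\log(2/\varepsilon))$ products.
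\end{corollary}
\begin{proof}
Take $f=\|\cdot\|$, $g=0$ and scalar blocks $y_i$. For any $y^0$, the point $y^*=y^0+S(BS)^\dagger(b-By^0)$ is a solution. With $W=\|BS\|^2S^{-2}$ in \eqref{oneblock}, we get $\C(y^*-y^0)\le\kappa\|By^0-b\|$. So Corollary \ref{cor:eps} halves the residual within $\widetilde O(\kappa)$ products, and this event can be observed. Restart from the new point, and divide $\delta$ among the $\lceil\log_2(1/\varepsilon)\rceil$ stages.
\end{proof}
Up to logarithms, this is the classical bound for conjugate gradients on the normal equations when the optimal scaling is supplied. For $B$ of full column rank, the bounds in \cite{JLMSST23} correspond to $\widetilde O(\kappa^3)$ products for computing a nearly optimal scaling, and to order $\kappa^2$ iterations per digit under Jacobi scaling.

For regularized least squares, the model problem of \cite{GY19a}, we obtain the accelerated rate of the best diagonal majorant of $B^\top B$.
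\begin{corollary}\label{cor:lasso}
Let $F(y)=\frac12\|By-b\|^2+g(y)$, with $g$ as in \eqref{cp}, have a minimizer $y^*$. Suppose that numbers
\[
\Delta_0\ge F(y^0)-F^*,\qquad M\ge\inf\{\|y^*-y^0\|_W^2\mid W\text{ diagonal},\ W\succeq B^\top B\}
\]
are known. For $0<\varepsilon<\Delta_0$, an $\varepsilon$-optimal point is found, with probability $1-\delta$, after $\widetilde O(\sqrt{M/\varepsilon}+\log(2\Delta_0/\varepsilon))$ products and proximal evaluations.
\end{corollary}
\begin{proof}
Optimality of $y^*$ gives
\begin{equation}\label{growth}
F(y)-F^*\ge\tfrac12\|B(y-y^*)\|^2 .
\end{equation}
Suppose that $F(\hat y)-F^*\le\Delta$. Write $F(y)=\frac12\|B(y-\hat y)\|^2+\hat g(y)$, where $\hat g-g$ is affine. Define $\tilde F$ by replacing the half squared norm with the Huber function of the norm, with threshold $3\sqrt\Delta$. That function is $3\sqrt\Delta$-Lipschitz and has an explicit proximal mapping.

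By \eqref{growth}, $\|B(\hat y-y^*)\|\le\sqrt{2\Delta}$. So $\tilde F=F$ on the set $\Omega=\{y\mid\|B(y-y^*)\|\le\frac32\sqrt\Delta\}$, and $y^*$ minimizes the convex function $\tilde F$. On the boundary of $\Omega$ we have $\tilde F-F^*>\Delta$. By convexity, every $\Delta/2$-optimal point of $\tilde F$ lies in $\Omega$, and is therefore $\Delta/2$-optimal for $F$.

After row scaling, \eqref{oneblock} bounds the constant of $\tilde F$ from the original point $y^0$ by $3\sqrt{\Delta M}$. Theorem \ref{main} thus halves $\Delta$ at cost $\widetilde O(1+\sqrt{M/\Delta})$. Sum over $\Delta=\Delta_0,\Delta_0/2,\dots$, dividing $\delta$ among the stages.
\end{proof}

\subsection{Randomization is necessary}
A \emph{query} is a pair $(y,\la)$, answered by $(By,B^\top\la)$. Between queries a method may do any computation.
\begin{theorem}\label{lower}
Let $f=\|\cdot\|$, $g=0$ and $y^0=0$, with scalar blocks $y_i$. For every integer $k\ge1$ there are dimensions with $N\le53k^4$, a unit vector $b$ and numbers $c_i$ with the following property. For every deterministic method that makes at most $k-1$ queries, there is a matrix $B$ such that
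\begin{itemize}
\item[(i)] $\|B\|=2$ and $\|B_i\|\le c_i\le2\|B_i\|$ for all $i$;
\item[(ii)] some $y^*$ satisfies $F(y^*)=0$ and $\C(y^*)\le4$;
\item[(iii)] the output $y$ of the method satisfies $F(y)\ge1/\sqrt2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $r=16k^4$ and $y=(u,v,\theta)\in\R^r\times\R^r\times\R$. We use
\[
By=\Big(\tfrac1r\mathbf 1^\top u,\ \tfrac1{\sqrt r}(u-v),\ Qu,\ 2\theta\Big),\qquad b=(1,0,0,0),
\]
where $Q\in\R^{2k\times r}$ is built while the method runs. Then $N=3r+2k+3\le53k^4$. We may assume that exactly $k-1$ queries are made, and we treat the output as query $k$, with $\la=0$. Let $u^t$ be the $u$-part of query $t$, and let $l^t\in\R^{2k}$ be the part of its $\la$ that multiplies $Q$.

At query $t$, choose a vertex $\pi^t$ of the polytope
\[
\Big\{\pi\in[0,4k/r]^r\ \Big|\ \mathbf 1^\top\pi=1,\ \ \pi^\top u^s=\tfrac1r\mathbf 1^\top u^s\text{ for }s\le t\Big\},
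\]
which contains $\mathbf 1/r$. Choose also a unit vector $a^t\in\R^{2k}$ orthogonal to $l^1,\dots,l^t$ and $a^1,\dots,a^{t-1}$. With $\pi^0=0$, answer the query using
\[
Q_t=\sqrt k\sum_{s\le t}a^s(\pi^s-\pi^{s-1})^\top .
\]
For $s>t$ we have $(\pi^s-\pi^{s-1})^\top u^t=0$ and $(a^s)^\top l^t=0$. Hence all answers agree with $Q=Q_k$.

Each column of $Q$ has squared norm at most $k^2(4k/r)^2=1/r$, so $\|Q\|\le1$. At the vertex $\pi^t$, at most $k+1$ coordinates lie strictly between their bounds, and at most $r/(4k)$ are at the upper bound. The supports of $\pi^1,\dots,\pi^k$ therefore cover at most $r/4+k(k+1)\le r/2$ coordinates. Choose a set $Z$ of $r/2$ coordinates outside them. The columns of $Q$ in $Z$ vanish, and
\begin{equation}\label{majorant}
\|By\|^2\le\tfrac3r\|u\|^2+\|u_{Z^c}\|^2+\tfrac2r\|v\|^2+4\theta^2 .
\end{equation}
In particular $\|B\|=2$. The columns of $B$ for $u$ and $v$ have squared norms in $[1/r,3/r]$. So (i) holds with $c_i=2/\sqrt r$ for these columns and $c_i=2$ for the last.

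The point $y^*=(2\cdot\mathbf 1_Z,\,2\cdot\mathbf 1_Z,\,0)$ solves $By=b$. By \eqref{oneblock} and \eqref{majorant}, $\C(y^*)\le\sqrt{10}$. This proves (ii).

Finally, let $\bar u=\frac1r\mathbf 1^\top u^k=\sum_t(\pi^t-\pi^{t-1})^\top u^k$. The Cauchy--Schwarz inequality gives $\|Qu^k\|\ge|\bar u|$. The output therefore satisfies $F(y)^2\ge(1-\bar u)^2+\bar u^2\ge1/2$.
\end{proof}
On each of these instances, Corollary \ref{cor:eps} reaches $F\le1/2$ with $O(\log^{11/2}(N/\delta))$ products, using the same information. The theorem does not cover methods that read the entries of $B$.

\section{Conclusions}\label{sec:concl}
For block separable convex problems with a Lipschitz coupling term, a variable metric ADMM can attain the error bound of the best diagonal proximal and penalty matrices, up to polylogarithmic factors, although those matrices depend on the solution. Block restarts remove the cost of changing the metric, and random probes keep the metric admissible. When $B$ is available only through products and rough column norms, no deterministic update can do the same.

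Three questions remain. The first is the least possible power of the logarithm, together with constants small enough for practical use. The second is whether a deterministic method that reads the entries of $B$ can achieve the bound with nearly linear work per iteration. The third is whether the known Lipschitz constants, which bound the multipliers here, can be replaced by the unknown sizes of the optimal multipliers.

\end{document}
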